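\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\poly}{poly}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}

\title{A Single-Letter Burnashev Exponent for Finite-Dimensional\\ Quantum Channels with Quantum Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

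\begin{document}
\maketitle

\begin{abstract}
We consider variable-length coding over a finite-dimensional quantum channel with noiseless quantum feedback. The receiver decodes sequentially with arbitrary quantum instruments, and the number of channel uses is bounded in expectation. We determine the optimal error exponent of every such channel at every rate $R$ strictly between zero and the entanglement-assisted capacity $C$. If the Choi operator, with the output space restricted to the span of the outputs, is invertible, the exponent is $\Delta(1-R/C)$. The constant $\Delta$ has a single-letter variational formula in terms of plurisubharmonic envelopes of three explicit seminorms attached to one use of the channel. For each fixed channel of this kind, $\Delta$ can be found to precision $\eps$ by solving $\poly(1/\eps)$ linear programs of size $\poly(1/\eps)$. If the Choi operator is singular, every rate below $C$ is achievable with zero error.
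\end{abstract}

\section{Introduction}\label{sec:introduction}

The reliability function of a channel is the best exponential rate at which the error probability can decay at a given communication rate. For codes of fixed length it is unknown at low rates, even for classical channels. The situation improves when there is feedback and the receiver decides sequentially when to stop. Burnashev~\cite{Burnashev} proved that a classical channel $\mathsf W$ of capacity $C$ then has the reliability function
\begin{align}\label{eqn:burnashev}
C_1\Big(1-\frac RC\Big),\qquad C_1=\max_{x,x'}D\big(\mathsf W(\cdot|x)\,\|\,\mathsf W(\cdot|x')\big).
\end{align}
The constant $C_1$ comes from a discrimination problem: the sender has to tell the receiver whether a tentative decision is right or wrong~\cite{YI}.

Sequential discrimination of two quantum channels was studied by Li, Hirche and Tomamichel~\cite{LHT}. They observed that martingale methods break down once the experimenter may use quantum instruments and keep the residual state. The coding problem inherits this difficulty and adds a second one. The two hypotheses are now produced by a sender who is entangled with the receiver, and who may treat her memory in unrelated ways under each of them. Both hypotheses, as well as the test, have to be optimized over interactive strategies with unbounded memory.

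In this work, we solve the coding problem for finite-dimensional channels with noiseless quantum feedback. Either zero error is possible at all rates below capacity, or the reliability function has the form~\eqref{eqn:burnashev} with $C_1$ replaced by a constant $\Delta$. Our main contribution is a formula for $\Delta$ that involves only one use of the channel and needs no commutativity or symmetry. It is a variational formula rather than a closed form, but it can be evaluated with an explicit rate of convergence.

The proof is a correspondence between protocols and polynomials. We show that every interactive protocol gives polynomials on one fixed space of operators that obey three growth bounds, and that every polynomial obeying these bounds gives a protocol. Complex analysis then identifies the best polynomials of large degree.

\paragraph*{Previous Results.}
A scheme attaining~\eqref{eqn:burnashev} by alternating transmission and confirmation is due to Yamamoto and Itoh~\cite{YI}. A short converse was given in~\cite{BNRT}. The converses in~\cite{Burnashev,BNRT} follow the posterior distribution of the message, which is not available when the receiver postpones his measurements.

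For quantum channels, the entanglement-assisted capacity was found in~\cite{BSST}. Quantum feedback does not increase it~\cite{Bowen}, and the strong converse holds~\cite{BDHSW,CMW}. For fixed-length codes without feedback, the reliability function of classical-quantum channels is known above a critical rate~\cite{LiYang}. With entanglement assistance there are lower bounds~\cite{BeigiT}, and the Petz--R\'enyi information in the random-coding exponent can be strictly superadditive~\cite{ChengBerta}. We know of no published determination of the variable-length reliability function of general quantum channels.

For two given channels, the Stein exponent is the regularized channel relative entropy, also for adaptive strategies~\cite{WangWilde,FFRS}. It was conjectured in~\cite{LHT} that this quantity also governs sequential tests with instruments, and the conjecture was reduced there to a continuity property of regularized R\'enyi divergences. That property has since been proved~\cite{GJL,WangYang,SchmittSutter,ZhuWang}. In these works the same strategy is run under both hypotheses, so they do not determine $\Delta$, and we do not use them.

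\paragraph*{Outline.}
Section~\ref{sec:formulation} sets up the coding problem and defines $\Delta$. Section~\ref{sec:main} states the main results and derives them from three propositions, which are proved in Section~\ref{sec:general}.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Notation}
All systems are finite-dimensional, logarithms are natural, and identity factors are often omitted. We write $H$ for entropy, $D$ for quantum relative entropy, and $\|\cdot\|_p$ for Schatten norms. A \emph{test} is an operator $0\le\Gamma\le\one$, and its outcome is called acceptance. For a system $A$, let $\bar A$ be a copy of $A$ and $\ket\Omega_{A\bar A}=\sum_i\ket{ii}$. The Choi operator of a completely positive map $\cM$ from $A$ to $B$ is $J_\cM=\cM(\ket\Omega\bra\Omega)$, which acts on $B\bar A$.

The \emph{matrix} of a vector $\varphi\in AA'Q$ is the operator $S:\bar A\bar A'\to Q$ with $\varphi=(\one\otimes S)\ket\Omega$. We use the same symbol for a vector and its rank-one operator, so that
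\begin{align}\label{eqn:link}
\Tr_{A'}\cM(\varphi)=(\one_B\otimes S)(J_\cM\otimes\one_{\bar A'})(\one_B\otimes S^*).
\end{align}

Throughout, $\cN$ is a fixed channel from $A$ to $B$. We restrict $B$ to the span of the outputs, so that $\cN(\one)>0$, and fix a Stinespring isometry $V_0:A\to EB$ with $|E|=|A||B|$. We assume that the entanglement-assisted capacity $C=\max_{\varphi_{AQ}}I(Q;B)_{\cN(\varphi)}$ is positive. When $J_\cN>0$, the letter $\kappa$ denotes positive constants, changing from line to line, that depend only on $|A|$, $|B|$, $C$ and the smallest eigenvalue of $J_\cN$.

\subsection{The Variable-Length Coding Problem}
Alice holds a message $W$, uniform on $\{1,\dots,M\}$. She and Bob have quantum memories of arbitrary finite size, which may grow with time. Round $t$ has three steps.
\begin{enumerate}
\item Bob acts on his memory and sends a quantum system to Alice without noise.
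\item Alice applies an operation that depends on $W$ and feeds a system $A$ into $\cN$.
\item Bob applies an instrument to the output and his memory, with outcome $d_t\in\{1,\dots,M,*\}$.
\end{enumerate}
The stopping time $T$ is the first $t$ with $d_t\ne *$, and the error probability is $\PP(d_T\neq W)$. The first step lets the parties share any entangled state.

\begin{definition}[Reliability Function]
For $0<R<C$, let $\cE(R)$ be the supremum of $\liminf_n\frac1n\log\frac1{\eps_n}$ over all sequences of codes with $M_n$ messages, error probabilities $\eps_n$ and stopping times $T_n$ such that $\liminf_n\frac1n\log M_n\ge R$ and $\E[T_n]\le n$.
\end{definition}

\begin{definition}[Two-Message Exponent]
A \emph{two-message protocol} has messages $0$ and $1$ and a fixed number $n$ of rounds. Let $\rho_0,\rho_1$ be Bob's final states. Define $D_*$ as the supremum of $\frac1nD(\rho_0\|\rho_1)$ over all $n$ and all such protocols.
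\end{definition}

If a final test accepts with probability $a$ under message $0$ and at most $\beta$ under message $1$, data processing gives
\begin{align}\label{eqn:dpi}
a\log\frac1\beta-\log2\le nD_*.
\end{align}
We use three known coding theorems.
\begin{itemize}
\item[(F1)] With shared entanglement, every rate below $C$ is achievable by fixed-length codes with vanishing maximal error~\cite{BSST}.
\item[(F2)] For $R'>C$, the largest success probability of a code with quantum feedback, $t$ rounds and at least $e^{tR'}$ messages tends to zero as $t\to\infty$~\cite[Theorem 4]{CMW}.
\item[(F3)] If $D(\rho\|\sigma)>b$, there are tests with $\Tr\Gamma_m\rho^{\otimes m}\to1$ and $\Tr\Gamma_m\sigma^{\otimes m}\le e^{-mb}$~\cite{HiaiPetz}.
\end{itemize}

\subsection{Information Quantities}
Consider the spaces of linear operators
\begin{align}
\cS=\{V:A\to EB\},\qquad \cZ=\{Z:A\bar A\to EB\bar A\}.
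\end{align}
We regard $\cS$ as a subspace of $\cZ$ through $V\mapsto V\otimes\one_{\bar A}$. For a state $\psi$ on $A$ and a channel $\cM$ from $A$ to $B$ with $J_\cM>0$, define
\begin{align}
\|V\|_\psi=(\Tr V\psi V^*)^{1/2},\qquad
\|Z\|_\cM=\|J_\cM^{-1/2}Z\|_\infty,\qquad
\|Z\|_\star=\inf_\cM\|Z\|_\cM ,
\end{align}
where the infimum is over all such channels. The map $(Z,J)\mapsto Z^*J^{-1}Z$ is jointly operator convex, and $|A|^{-1/2}\|Z\|_\infty\le\|Z\|_\star\le|B|^{1/2}\|Z\|_\infty$. Hence $\|\cdot\|_\star$ is a norm. We also need the concave function
\begin{align}
h(\psi)=H(B|E)_{V_0\psi V_0^*}=H(\psi)-H(E)_{V_0\psi V_0^*}.
\end{align}

Let $f\ge0$ be upper semicontinuous on a finite-dimensional complex vector space, with $f(zx)=|z|f(x)$ for $z\in\mathbb C$. Its \emph{envelope} $\env f$ is the largest function below $f$ whose logarithm is plurisubharmonic or identically $-\infty$. It is again upper semicontinuous and homogeneous. Although we shall not need it, Poletsky's theorem~\cite{Poletsky} g<span></span>ives the concrete description
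\begin{align}
\log\env f(x)=\inf_\phi\frac1{2\pi}\int_0^{2\pi}\log f\big(\phi(e^{is})\big)\,\mathrm ds ,
\end{align}
where $\phi$ runs over the maps that are holomorphic near the closed unit disc and satisfy $\phi(0)=x$.

\begin{definition}[The Constant $\Delta$]
Suppose $J_\cN>0$. For $b\ge0$ and a state $\psi$, let
\begin{align}
g_b&=\env\min\big\{\|\cdot\|_\star,\ e^{-b/2}\|\cdot\|_\cN\big\}&&\text{on }\cZ,\\
\Phi_{\psi,b}&=\env\min\big\{\|\cdot\|_\psi,\ e^{h(\psi)/2}g_b\big\}&&\text{on }\cS .
\end{align}
Then $\Phi_{\psi,b}(V_0)\le\|V_0\|_\psi=1$, and we define
\begin{align}\label{eqn:Delta}
\Delta(\cN)=\sup\big\{b\ge0:\ \Phi_{\psi,b}(V_0)=1\ \text{for some state }\psi\big\}.
\end{align}
\end{definition}
Since an envelope lies below its argument,
\begin{align}\label{eqn:upper}
\Delta(\cN)\le\max_\psi h(\psi)+\log\|V_0\|_\cN^2<\infty .
\end{align}

Finally, let $p_n(\psi,b)$ be the maximum of $|P(V_0)|$ over the homogeneous holomorphic polynomials $P$ of degree $n$ on $\cZ$ that satisfy
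\begin{align}
|P(V)|&\le\|V\|_\psi^n&&\text{for }V\in\cS,\tag{P1}\\
|P(Z)|&\le e^{nh(\psi)/2}\,\|Z\|_\star^n&&\text{for }Z\in\cZ,\tag{P2}\\
|P(Z)|&\le e^{n(h(\psi)-b)/2}\,\|Z\|_\cN^n&&\text{for }Z\in\cZ.\tag{P3}
\end{align}
As $\log|P|$ is plurisubharmonic, such a polynomial obeys $|P|^{1/n}\le e^{h(\psi)/2}g_b$ on $\cZ$, and then $|P|^{1/n}\le\Phi_{\psi,b}$ on $\cS$. Therefore
\begin{align}\label{eqn:easy}
p_n(\psi,b)^{1/n}\le\Phi_{\psi,b}(V_0).
\end{align}

\section{Main Results}\label{sec:main}

\subsection{Error Exponent for Two Messages}
Our central result evaluates the supremum over all interactive protocols.

\begin{thm}\label{thm:two}
Let $\cN$ be a finite-dimensional channel with $C>0$ and $J_\cN>0$. Then $D_*=\Delta(\cN)$.
\end{thm}

It rests on the following statements, which are proved in Section~\ref{sec:general} under the same assumptions.

\begin{pr}[From Envelopes to Polynomials]\label{pr:ext}
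If $b\ge0$ and $\Phi_{\psi,b}(V_0)=1$, then $p_n(\psi',b)\ge n^{-\kappa}$ for every $n\ge2$ and every state $\psi'\ge(1-\frac1n)\psi+\frac{\one}{2n|A|}$.
\end{pr}

\begin{pr}[From Polynomials to Protocols]\label{pr:ach}
Let $\psi>0$, $b\ge0$ and $0<\eta\le1/e$. If $p_n(\psi,b)\ge e^{-\eta n}$ for some $n$, then $D_*\ge b-\kappa\sqrt\eta\log(1/\eta)$.
\end{pr}

\begin{pr}[From Protocols to Polynomials]\label{pr:conv}
If $0\le b<D_*$, there is a state $\psi$ with $\sup_np_n(\psi,b)^{1/n}=1$.
\end{pr}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Suppose $\Phi_{\psi,b}(V_0)=1$. By Proposition~\ref{pr:ext}, the hypothesis of Proposition~\ref{pr:ach} holds with $\eta=\kappa(\log n)/n$ for all large $n$. Hence $D_*\ge b$. Conversely, $D_*>0$ because $\cN$ is not constant. Every $0\le b<D_*$ is admissible in~\eqref{eqn:Delta} by Proposition~\ref{pr:conv} and~\eqref{eqn:easy}.
\end{proof}

\subsection{Error Exponents at Positive Rates}

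\begin{thm}\label{thm:main}
Let $\cN$ be a finite-dimensional channel with $\cN(\one)>0$, and let $0<R<C$.
\begin{itemize}
\item[(i)] If $J_\cN>0$, then $\cE(R)=\Delta(\cN)\,(1-R/C)$.
\item[(ii)] If $J_\cN$ is singular, then for all large $n$ there is a code with at least $e^{nR}$ messages, $\E[T]\le n$ and zero error.
\end{itemize}
\end{thm}

\begin{proof}
For achievability we follow~\cite{YI}. Fix $r>R/C$ and $\delta>0$ with $r+\delta<1$, and fix $0\le b<D_*$. In one attempt, Alice sends one of $\lceil e^{nR}\rceil$ messages in $\lceil rn\rceil$ rounds by (F1), and Bob returns his estimate. In the next $j=\lfloor(1-r-\delta)n\rfloor$ rounds she signals $0$ if the estimate is right and $1$ if it is wrong. By repeating a fixed two-message protocol and using (F3), Bob can accept with probability $1-o(1)$ in the first case and at most $e^{-jb}$ in the second. They make independent attempts until he accepts. Each attempt is the last with probability $1-o(1)$. For large $n$ we thus have $\E[T]\le n$ and error probability at most $2e^{-jb}$. This proves $\cE(R)\ge D_*(1-R/C)$.

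For (ii), let the parties share a maximally entangled state. To signal $1$, Alice sends her half, and Bob holds $J_\cN/|A|$. To signal $0$, she sends an independent maximally mixed state, and Bob holds a state of full rank. The projector onto $\ker J_\cN$ accepts with positive probability under $0$ and never under $1$. We use the same scheme, with Bob accepting when at least one of $j$ such tests does.

We now turn to the converse in (i). First, \eqref{eqn:dpi} extends to two-message protocols that end at a bounded stopping time $T$, in the form
\begin{align}\label{eqn:wald}
a\log\frac1\beta-\log2\le D_*\,\E_0[T],
\end{align}
where $\E_0$ refers to message $0$. To see this, let $0<\delta<a$ and run $k$ independent repetitions in succession, with a total budget of $\lceil k(\E_0[T]+\delta)\rceil$ rounds. Accept if all of them finish and at least $k(a-\delta)$ accept. This has probability tending to one under message $0$, and at most $2^k\beta^{k(a-\delta)}$ under message $1$. Apply~\eqref{eqn:dpi}, and let $k\to\infty$ and then $\delta\to0$.

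The rest of the argument hashes the message to one bit, as in privacy amplification~\cite{Renner}. While this bit is hidden from Bob, Alice can still choose it, as in the impossibility proof for bit commitment~\cite{Mayers,LoChau}.

Take a sequence of codes of rate $R$ with $\eps_n\to0$. Fix $0<r<R/C$ and put $t=\lfloor rn\rfloor$. A code that has stopped is continued with dummy inputs, and Bob keeps his decision. Let $M_n\tau_w$ be Bob's state after $t$ rounds given $W=w$, and let $\tau=\sum_w\tau_w$. By (F2), his best probability $\gamma_n$ of guessing $W$ at that time tends to zero. In particular $\PP(T\le t)\le\gamma_n+\eps_n$, and so
\begin{align}\label{eqn:remaining}
\E[(T-t)^+]\le n(1-r+o(1)).
\end{align}
For independent uniform signs $s_w$, H\"older's inequality gives
\begin{align}
\E\Big\|\sum_ws_w\tau_w\Big\|_1^2\le\E\Big\|\sum_ws_w\tau^{-1/4}\tau_w\tau^{-1/4}\Big\|_2^2=\sum_w\Tr\tau_w\tau^{-1/2}\tau_w\tau^{-1/2}\le\gamma_n .
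\end{align}
Hence the messages can be split into classes $\mathcal W_0$ and $\mathcal W_1$, each of probability $\frac12+o(1)$, such that Bob's two conditional states are at trace distance $o(1)$. We label the classes so that~\eqref{eqn:remaining} also holds conditionally on $\mathcal W_0$. Let $\theta_i$ be the joint state of Alice, including $W$, and Bob at time $t$, conditioned on $\mathcal W_i$.

Define a two-message protocol as follows. Bob prepares a purification of $\theta_1$, keeps his own part and sends everything else to Alice. To signal $1$, she discards the purifying system. To signal $0$, she uses Uhlmann's theorem to turn the state locally into one within $o(1)$ of $\theta_0$. They then run the code from time $t$ for at most $Kn$ further rounds, where $K>1$ is a fixed integer. Bob accepts if he has output a message in $\mathcal W_0$.

For large $n$ this protocol has $\beta\le3\eps_n$, and Markov's inequality gives $a\ge1-1/K-o(1)$. Its duration is at most $Kn$, so its expected duration under message $0$ is at most $n(1-r+o(1))$. By~\eqref{eqn:wald},
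\begin{align}
\Big(1-\frac1K\Big)\limsup_{n\to\infty}\frac1n\log\frac1{\eps_n}\le D_*(1-r).
\end{align}
Let $K\to\infty$ and $r\uparrow R/C$, and apply Theorem~\ref{thm:two}.
\end{proof}

\subsection{Evaluation of the Exponent}

\begin{thm}\label{thm:compute}
Let $\cN$ be a finite-dimensional channel with $C>0$ and $J_\cN>0$. Let $b_n$ be the supremum of all $b\ge0$ such that $p_n(\psi,b)\ge e^{-\log^2n}$ for some $\psi>0$. Then, for all $n\ge\kappa$,
\begin{align}\label{eqn:rate}
0\le b_n-\Delta(\cN)\le\kappa\,\frac{\log^2n}{\sqrt n}.
\end{align}
For fixed $\cN$, the constant $\Delta(\cN)$ is obtained within $\eps$ by solving $\poly(1/\eps)$ linear programs, each with $\poly(1/\eps)$ variables and constraints. The degrees of these polynomials depend on $|A|$ and $|B|$.
\end{thm}

\begin{proof}
The first inequality in~\eqref{eqn:rate} follows from Proposition~\ref{pr:ext}. The second follows from Proposition~\ref{pr:ach} with $\eta=(\log^2n)/n$ and Theorem~\ref{thm:two}.

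For $\psi>0$, each of (P1)--(P3) says that $\operatorname{Re}P\le1$ on the unit ball of a norm. If $\mu$ is the maximum of $|P|$ on such a ball, Cauchy's estimate shows that $P$ is $en\mu$-Lipschitz there. Imposing $\operatorname{Re}P\le1$ only on a $\frac1{10n}$-net therefore forces $\mu\le1+e\mu/10$, so $\mu\le2$. The nets have $\poly(n)$ points, and $P$ has $\poly(n)$ coefficients. Maximizing $\operatorname{Re}P(V_0)$ under these constraints is a linear program with value between $p_n$ and $2p_n$.

Solve it for each $\psi>0$ in a $\frac1{2n|A|}$-net of states in operator norm, and for each multiple $b$ of $1/n$ up to the bound~\eqref{eqn:upper}. Output the largest $b$ for which some value is at least $2e^{-\log^2n}$. The output is at most $b_n$. For large $n$ it is at least $\Delta(\cN)-2/n$, by Proposition~\ref{pr:ext} and because $\Phi_{\psi,b}$ is nonincreasing in $b$.
\end{proof}

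Formula~\eqref{eqn:Delta} can also be used by hand, since any plurisubharmonic minorant that equals one at $V_0$ gives a lower bound.

\begin{example}
Let $\cN$ be a classical channel $\mathsf W$ with positive entries, and take $V_0\ket x=\sum_y\sqrt{\mathsf W(y|x)}\ket{x,y}_E\ket y_B$. Let $\pi$ be a joint law of $(X,X',Y)$ with $\pi(y|x)=\mathsf W(y|x)$, and let $\psi$ be the law of $X$. Then $h(\psi)=-H(Y|X)$. Put
\[
z_{xx'y}=\bra{x,y}_E\bra{y,x'}_{B\bar A}\,Z\,\ket{x,x'},\qquad
f(Z)=\prod_{x,x',y}\Big(|z_{xx'y}|/\sqrt{\mathsf W(y|x)}\Big)^{\pi(x,x',y)}.
\]
Then $\log f$ is plurisubharmonic and $f(V_0)=1$. The AM--GM inequality gives $f\le\|\cdot\|_\psi$ on $\cS$.

Write $\mathsf M(y|x')$ for the diagonal entries of $J_\cM$. If $\|Z\|_\cM\le1$, the Cauchy--Schwarz inequality gives $\sum_y|z_{xx'y}|^2/\mathsf M(y|x')\le1$. Jensen's inequality then gives $2\log f(Z)\le I(X';Y|X)+\E\log\mathsf M(Y|X')$. Since $\E\log\mathsf M(Y|X')\le-H(Y|X')$ for every $\cM$, we obtain
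\[
\Delta(\cN)\ge\E\log\frac{\mathsf W(Y|X)}{\mathsf W(Y|X')}-I(X';Y|X)\quad\text{whenever}\quad 2I(X';Y|X)\le I(X;Y|X').
\]
Constant $X$ and $X'$ recover $C_1$.

Now let $\mathsf W$ be the ternary symmetric channel with off-diagonal entries $q<1/3$. Take $(X,X')$ uniform on the pairs of distinct letters. Let $Y$ equal $X$, $X'$ and the third letter with probabilities $1-2q$, $q-s$ and $q+s$. For small $s>0$ the condition holds, and the bound is $C_1+s\log\frac{1-2q}q-O(s^2)$. So $\Delta$ cannot be replaced by the largest relative entropy between outputs, even for this channel.
\end{example}

\section{Results for General Two-Message Strategies}\label{sec:general}

In this section $C>0$ and $J_\cN>0$. We use a version of the universal symmetric state of~\cite{Hayashi,CKR}. In the Schur--Weyl decomposition $\mathcal H^{\otimes n}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal P_\lambda$, let $m_\lambda$ be the dimension of the irreducible representation $\mathcal P_\lambda$ of the symmetric group. Put $\omega=\bigoplus_\lambda\one/m_\lambda$. The number of blocks and the dimensions of the $\mathcal U_\lambda$ are at most $\poly(n)$. Thus $\Tr\omega\le\poly(n)$. Moreover $\omega\ge(\dim\mathcal H)^{-n}$, and $\omega$ commutes with all permutation-invariant operators.

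\begin{lem}\label{lem:sym}
(i) If $\xi\ge0$ is permutation invariant, then $\xi\le(\Tr\xi)\,\omega$.

(ii) If $Y:\mathcal H^{\otimes n}\to\mathcal K^{\otimes n}$ is permutation invariant and $\dim\mathcal H\le\dim\mathcal K$, then
\[
\|Y\omega^{-1/2}\|_2\le\poly(n)\sup_{\|Z\|_\infty\le1}|\Tr Y^*Z^{\otimes n}|.
\]
\end{lem}
\begin{proof}
For (i), write $\xi=\bigoplus\xi_\lambda\otimes\one$ and note that $m_\lambda\|\xi_\lambda\|_\infty\le\Tr\xi$. For (ii), write $Y=\bigoplus Y_\lambda\otimes\one$. The square of the left side is $\sum m_\lambda^2\|Y_\lambda\|_2^2$. If $Z$ is a Haar random isometry, Schur orthogonality gives $\E|\Tr Y^*Z^{\otimes n}|^2=\sum m_\lambda^2\|Y_\lambda\|_2^2/\dim\mathcal U_\lambda(\mathcal K)$.
\end{proof}

\subsection{From Envelopes to Polynomials}
We use the Ohsawa--Takegoshi theorem~\cite{OT} in the following form, which is obtained from the case of a hyperplane by iteration and scaling. Let $\cD\subset\mathbb C^d$ be a pseudoconvex domain in the ball of radius $r$ about $0$, and let $\mathcal L$ be a subspace of codimension $k$. Every square-integrable holomorphic function $f$ on $\cD\cap\mathcal L$ has a holomorphic extension to $\cD$ with $\int_\cD|f|^2\le c_d\,r^{2k}\int_{\cD\cap\mathcal L}|f|^2$.

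\begin{proof}[Proof of Proposition~\ref{pr:ext}]
Write $h=h(\psi)$. By~\eqref{eqn:upper}, $0\le b\le\kappa$. Consider the convex sets
\begin{gather*}
\mathcal B_1=\{V\in\cS:\|V\|^2_{\psi'}<1-1/n\},\\
\mathcal B_2=\{Z\in\cZ:e^{h/2}\|Z\|_\star<1\},\qquad
\mathcal B_3=\{Z\in\cZ:e^{(h-b)/2}\|Z\|_\cN<1\}.
\end{gather*}
Each has volume at least $1/\kappa$ in its own space. All three, and the point $V_0$, lie in a Euclidean ball $\mathcal B$ about $0$ of radius $\kappa\sqrt n$. The domains
\[
\cD_\cS=\{\Phi_{\psi,b}<1\}\cap\mathcal B\subset\cS,\qquad\cD_\cZ=\{e^{h/2}g_b<1\}\cap\mathcal B\subset\cZ
\]
are balanced and pseudoconvex. They satisfy $\mathcal B_1\subset\cD_\cS$, $\mathcal B_2\cup\mathcal B_3\subset\cD_\cZ$ and $\cD_\cZ\cap\cS\subset\cD_\cS$.

By hypothesis, $\cD_\cS$ meets the line through $V_0$ in $\{zV_0:|z|<1\}$. Extend the function $zV_0\mapsto z^n$ to $\cD_\cS$, and then extend the result from $\cD_\cZ\cap\cS$ to $\cD_\cZ$. After each extension keep only the homogeneous part of degree $n$. This part is a Fourier average over the rotations $Z\mapsto e^{is}Z$, so it is still an extension and its $L^2$ norm is no larger. We obtain a homogeneous polynomial $P$ with $P(V_0)=1$ whose $L^2$ norms on $\cD_\cS$ and on $\cD_\cZ$ are at most $n^\kappa$.

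For $x\in\mathcal B_i$, the value $P((1-\frac1n)x)$ is the mean of $P$ over $(1-\frac1n)x+\frac1n\mathcal B_i\subset\mathcal B_i$. Since $(1-\frac1n)^n\ge\frac14$, it follows that $|P|\le n^\kappa$ on each $\mathcal B_i$. Finally, $\|\psi-\psi'\|_1\le2/n$, so Fannes' inequality gives $|h(\psi)-h(\psi')|\le\kappa(\log n)/n$. Therefore $n^{-\kappa}P$ satisfies (P1)--(P3) for $(\psi',b)$.
\end{proof}

\subsection{From Polynomials to Protocols}
A polynomial will give us a one-shot strategy that cannot be run as it stands, because Bob's state has to depend on the message before the channel is used. The next lemma shows that this head start can be recycled, provided that the test is unlikely to accept under message $1$ for \emph{any} channel. This is the role of (P2).

\begin{lem}\label{lem:recycle}
Let $b'\ge0$ and $c>0$. Suppose that for infinitely many $n$ there are pure states $\varphi^0,\varphi^1$ on $A^nA'Q$, a test $\Gamma$ on $B^nQ$ and a number $e^{-\kappa n}\le\mu<1$ such that
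\begin{align}
\mu\varphi^0_Q&\le\varphi^1_Q,&\Tr\Gamma\cN^{\otimes n}(\varphi^0)&\to1,\label{eqn:rec1}\\
\Tr\Gamma\cN^{\otimes n}(\varphi^1)&\le\mu e^{-nb'},&\Tr\Gamma\cM(\varphi^1)&\le\mu e^{nc},\label{eqn:rec2}
\end{align}
the last for all channels $\cM$ from $A^n$ to $B^n$. Then $D_*\ge b'/(1+c/C)$.
\end{lem}

\begin{proof}
A \emph{token of weight $w$} is a pair of qubits, one held by each party. Under message $1$ it must be exactly in the state $\sqrt w\ket{11}+\sqrt{1-w}\ket{00}$. Under message $0$ we call it \emph{good} if Bob's qubit is $\ket1$.

\emph{Making a token.} We use rejection sampling, as in~\cite{JRS}. For $w=e^{-ns+o(n)}$ with $s>0$, the parties share $\lceil n/w\rceil$ copies of the above state. Under message $0$, Alice measures her qubits and sends the index of one that gave $1$. By (F1), this yields a good token with probability $1-o(1)$ in $n(s/C+o(1))$ rounds. Under message $1$, she leaves the copies untouched and sends dummy inputs. Bob returns the index he has decoded, and that pair is in the required state.

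\emph{Spending tokens.} Suppose the parties have tokens whose weights have product $w\le\mu$. Coherently controlled on his token qubits, Bob prepares $\varphi^0$ if all of them are $1$, and otherwise a purification of $(\varphi^1_Q-w\varphi^0_Q)/(1-w)$. He keeps $Q$ and sends Alice the rest, including the token qubits. Under message $0$ with good tokens, they now share $\varphi^0$. Under message $1$ they share a purification of $\varphi^1_Q$, which Alice converts into $\varphi^1$.

\emph{Testing and recovering a token.} Let $\gamma=\min\{1,\mu e^{nc}\}$. By~\eqref{eqn:link}, there is $\Xi\ge0$ on $B^n\bar A^n$ with $\Tr\Gamma\cM(\varphi^1)=\Tr\Xi J_\cM$ for all completely positive $\cM$. This is at most $\gamma$ for all channels. By semidefinite duality, $\Xi\le\one\otimes\Lambda$ for some $\Lambda\ge0$ on $\bar A^n$ with $\Tr\Lambda=\gamma$. Let $\varphi^2\in A^nQ'$ be the pure state with matrix $(\Lambda/\gamma)^{1/2}$. Let $\Gamma'=\Lambda^{-1/2}\Xi\Lambda^{-1/2}$, with the inverse taken on the support. Then $\Gamma'$ is a test, and
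\begin{align}\label{eqn:proportional}
\|\Gamma^{1/2}K\varphi^1\|^2=\gamma\,\|\Gamma'^{1/2}K\varphi^2\|^2\quad\text{for every operator }K:A^n\to B^n .
\end{align}

The parties share $\varphi^2$ and a control pair $\sqrt{1-1/n}\ket{11}+\sqrt{1/n}\ket{00}$. Under message $0$, Alice sends the system $A^n$ of $\varphi^0$ through $\cN^{\otimes n}$. Under message $1$, she uses a controlled swap to send that of $\varphi^1$ when her control is $1$ and that of $\varphi^2$ when it is $0$. Bob applies an instrument in which the outcome ``continue'' has the single Kraus operator $\ket1\bra1\otimes\Gamma^{1/2}+\ket0\bra0\otimes\Gamma'^{1/2}$. The other outcome means rejection. If he continues, he sends everything except his control qubit to Alice. Under message $0$, with probability $1-o(1)$, he continues and his control is $\ket1$.

Under message $1$, the unnormalized state belonging to a Kraus operator $K$ of $\cN^{\otimes n}$ is
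\[
\sqrt{1-1/n}\,\ket{11}\otimes L_1(K)+\sqrt{1/n}\,\ket{00}\otimes L_0(K).
\]
Here $L_1(K)=(\Gamma^{1/2}K\varphi^1)\otimes\varphi^2$ and $L_0(K)=(\Gamma'^{1/2}K\varphi^2)\otimes\varphi^1$ lie in the same space, which Alice holds. Both are linear in $K$. By~\eqref{eqn:proportional}, there is a single unitary $U$ with $L_1=\sqrt\gamma\,UL_0$. Alice applies $U$ when her control is $0$, and the state becomes
\[
\Big(\sqrt{(1-1/n)\gamma}\,\ket{11}+\sqrt{1/n}\,\ket{00}\Big)\otimes UL_0(K).
\]
The first factor does not depend on $K$. So, conditioned on continuing, the control pair is a token of weight at most $n\gamma$. The probability of continuing is at most $\gamma^{-1}\Tr\Gamma\cN^{\otimes n}(\varphi^1)\le e^{-nb'}$.

\emph{The protocol.} Make a token of weight $e^{-\kappa n}$, and run $k$ stages of spending and testing. Between stages make a token of weight $e^{-nc}/n$. The product of this weight and that of the recovered token is at most $\mu$. Bob accepts if he never rejects, and after a rejection the remaining rounds are filled with dummy inputs. For fixed $k$, he accepts with probability $1-o(1)$ under message $0$ and at most $e^{-knb'}$ under message $1$. The number of rounds is at most $n(k+kc/C+\kappa+o(1))$. Apply~\eqref{eqn:dpi}, and let $n\to\infty$ and then $k\to\infty$.
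\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ach}]
Put $h=h(\psi)$ and $\zeta=\sqrt\eta\log(1/\eta)$. Evaluating (P3) at $V_0$ shows that $b\le\kappa$. By taking powers of the polynomial we may let $n\to\infty$, with $\psi$, $b$ and $\eta$ fixed. Normalize so that $P(V_0)=1$. Then (P1)--(P3) hold with an extra factor $e^{\eta n}$.

\emph{Step 1: sharpening the polynomial.} Give $\cS$ the inner product of $\|\cdot\|_\psi$. Write $P(V)=\langle u,V^{\otimes n}\rangle$ with $u$ a symmetric tensor. Then $\|u\|^2$ is the dimension of the symmetric subspace times the mean of $|P|^2$ over the unit sphere. So $\|u\|\le e^{2\eta n}$ for large $n$. Decompose $u=\sum_{j=0}^nu_j$ orthogonally, where $u_j$ has $j$ tensor factors orthogonal to $V_0$. Note that $u_0=V_0^{\otimes n}$.

We suppress the other components with the polynomial used for approximating the OR function with small error~\cite{KLS,BCWZ}. Let $x=e^{-1/n}$, $m=\lceil\eta n\rceil$ and $l=\lceil6\zeta n\rceil$. With $\mathsf T_l$ the Chebyshev polynomial, put
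\[
q(s)=\sum_aq_as^a=\frac{\mathsf T_l(2x^{-m}s-1)}{\mathsf T_l(2x^{-m}-1)}\prod_{i=1}^m\frac{s-x^i}{1-x^i}.
\]
Then $q(1)=1$ and $q(x^j)=0$ for $1\le j\le m$. We have $\mathsf T_l(2x^{-m}-1)\ge\mathsf T_l(1+2\eta)\ge\frac12e^{l\sqrt\eta}$, and $\prod_i(1-x^i)^{-1}\le(2n)^m/m!\le(2e/\eta)^m$. Hence $|q(x^j)|\le e^{-3\eta n}$ for $j>m$ and large $n$. All roots of $q$ are positive, so
\[
\sum_a|q_a|=|q(-1)|\le(4e+2)^l(4e/\eta)^m\le e^{\kappa\zeta n}.
\]

On $\cZ$ define $\ell(Z)=|A|^{-1}\Tr[(\psi V_0^*\otimes\one_{\bar A})Z]$ and $\Theta_sZ=\ell(Z)V_0+s(Z-\ell(Z)V_0)$. On $\cS$, the map $\Theta_s$ fixes $V_0$ and multiplies its orthogonal complement by $s$. So the polynomial $P'=\sum_aq_a\,P\circ\Theta_{x^a}$ is represented on $\cS$ by $u'=\sum_jq(x^j)u_j$, and
\begin{align}\label{eqn:close}
\|u'-V_0^{\otimes n}\|\le e^{-\eta n}.
\end{align}
Since $|\ell(Z)|\le\|Z\|_\infty$, the map $\Theta_{x^a}$ has norm at most $1+\kappa a/n$ for both $\|\cdot\|_\star$ and $\|\cdot\|_\cN$. As $a\le l+m$, the polynomial $P'$ satisfies (P2) and (P3) with an extra factor $e^{\kappa\zeta n}$.

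\emph{Step 2: factorization.} Write $P'(Z)=\Tr Y^*Z^{\otimes n}$ with $Y$ permutation invariant. Let $\omega$ be the operator of Lemma~\ref{lem:sym} on $(A\bar A)^n$. Let $\bar A'$ be a copy of $(A\bar A)^n$ and put $G=\bar A^n\bar A'$. Define
\[
\chi=(\omega^{1/2}\otimes\one)\ket\Omega\in A^nG,\qquad y=(Y\omega^{-1/2}\otimes\one)\ket\Omega\in E^nB^nG .
\]
Then $P'(Z)=\bra yZ^{\otimes n}\ket\chi$ and $\|\chi\|^2\le\poly(n)$. Applying Lemma~\ref{lem:sym}(ii) to $(J_\cM^{1/2})^{\otimes n}Y$ gives, for large $n$ and every channel $\cM$ from $A$ to $B$,
\begin{align}\label{eqn:ybounds}
\bra yJ_\cN^{\otimes n}\ket y\le e^{n(h-b+\kappa\zeta)},\qquad\bra yJ_\cM^{\otimes n}\ket y\le e^{n(h+\kappa\zeta)} .
\end{align}
Singular $J_\cM$ are covered by continuity. In particular $\|y\|\le e^{\kappa n}$.

The second bound extends to all channels from $A^n$ to $B^n$. Indeed, the marginal of $y$ on $B^n\bar A^n$ is permutation invariant, so we may symmetrize the Choi operator. By the de Finetti reduction of~\cite[Corollary 3.2]{FR}, a permutation-invariant positive extension of $\one_{\bar A}^{\otimes n}$ is at most $\poly(n)$ times a mixture of operators $J^{\otimes n}$ with $J\ge0$ and $\Tr_BJ=\one_{\bar A}$.

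\emph{Step 3: the state for message $1$.} Let $\Psi\in A^nQ_0$ be the $n$-th tensor power of a purification of $\psi$, with $|Q_0|=|A|^n$. Write $\chi=(\one\otimes L)\Psi$ with $L:Q_0\to G$. Since $\chi_{A^n}\ge|A|^{-n}$, we have $L^*L\ge|A|^{-n}$. The isometry $V\mapsto V\Psi$ from $\cS^{\otimes n}$ onto $E^nB^nQ_0$ takes $u'$ to $L^*y$, because both represent the functional $V\mapsto\Tr Y^*(V\otimes\one)$.

Let $G^\perp\ne0$ be the orthogonal complement of the range of $L$, and let $Q=Q_0\oplus G^\perp$. Define $\varphi^1\in A^nA'Q$ by its matrix
\[
S=\delta\,(L^*L)^{-1}L^*\ \oplus\ \delta'\,\one_{G^\perp}.
\]
Here $\delta=e^{-\kappa n}$ with $\kappa$ large, and $\delta'>0$ is fixed by $\|S\|_2=1$. Then $\delta'^2\ge|A|^{-3n}/2$. The vector $v=L^*y\oplus(\delta/\delta')y^\perp$, where $y^\perp$ is the component of $y$ in $E^nB^nG^\perp$, satisfies
\begin{align}\label{eqn:v}
S^*v=\delta y,\qquad\|v-V_0^{\otimes n}\Psi\|\to0 .
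\end{align}
The limit follows from~\eqref{eqn:close} and the choice of $\delta$.

\emph{Step 4: the state for message $0$.} Let $\Pi$ be a spectral projector of $\Psi_{Q_0}$, of weight $1-o(1)$, on which $\Psi_{Q_0}\le e^{-nH(\psi)+o(n)}$. Let $\Pi'\le\Pi$ project onto the eigenvalues of $\Pi L^*L\Pi$ that are at most $n\|\chi\|^2$. Since $\Tr\Psi_{Q_0}L^*L=\|\chi\|^2$, Markov's inequality shows that $\Pi'$ has weight $1-o(1)$. Moreover, $\|L\Pi'\|_\infty^2\le n\|\chi\|^2$ implies $\Pi'\le n\|\chi\|^2(L^*L)^{-1}$.

Let $\varphi^0$ be the normalization of $\Pi'\Psi$, with $A'$ in a fixed pure state. As $\varphi^1_Q=SS^*\ge\delta^2(L^*L)^{-1}\oplus0$, we obtain
\[
\mu\varphi^0_Q\le\varphi^1_Q\quad\text{for some}\quad\mu=\delta^2e^{nH(\psi)-o(n)}<1 .
\]

\emph{Step 5: the test.} The marginal of $V_0^{\otimes n}\Psi$ on $B^nQ_0$ is a tensor power with entropy $n(H(\psi)-h)$. It has weight $1-o(1)$ on a projector $\Pi''$ of rank $r\le e^{n(H(\psi)-h)+o(n)}$. Let $\Gamma$ be the spectral projector of $v_{B^nQ}$ for the eigenvalues that are at least $1/(nr)$. By~\eqref{eqn:v},
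\[
\Tr(\one-\Gamma)v_{B^nQ}\le\frac1n+\Tr(\one-\Pi'')v_{B^nQ}\to0 ,
\]
so~\eqref{eqn:rec1} holds. On the other hand $\Gamma\le nr\,v_{B^nQ}$. For every channel $\cM$ from $A^n$ to $B^n$, \eqref{eqn:link} and~\eqref{eqn:v} then give
\[
\Tr\Gamma\cM(\varphi^1)\le nr\,\delta^2\bra yJ_\cM\ket y\le\mu\,e^{-nh+o(n)}\bra yJ_\cM\ket y .
\]
By Step 2, \eqref{eqn:rec2} holds with $b'=b-\kappa\zeta$ and $c=\kappa\zeta$. If $b'<0$ there is nothing to prove. Otherwise Lemma~\ref{lem:recycle} and $b\le\kappa$ give $D_*\ge b-\kappa\zeta$.
\end{proof}

\subsection{From Protocols to Polynomials}

\begin{proof}[Proof of Proposition~\ref{pr:conv}]
Fix a two-message protocol with $n$ rounds and $D(\rho_0\|\rho_1)>nb$. We may assume that all local operations are isometries, since keeping the ancillas does not decrease the relative entropy. Let $Q$ be Bob's memory. Under message $0$, let $O$ consist of Alice's systems and the channel environments, so that the state on $OQ$ is pure. Let $\psi_t$ be the channel input in round $t$ under message $0$, and put $\psi=\frac1n\sum_t\psi_t$.

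\emph{Step 1: running both messages together.} Given $Z\in\cZ$, we construct a space $G$, an operator $S:G\to Q$ and a vector $\chi\in OG$. The space $G$ consists of a copy of Alice's memory under message $1$ and one pair $B\bar A$ for each past round. We start with trivial spaces and $S=\chi=1$, and follow the protocol.
\begin{itemize}
\item[(a)] Bob applies an isometry $U$ and sends a system $F$. We replace $\chi$ by $\chi\otimes\ket\Omega_{F\bar F}$, adding $F$ to $O$ and $\bar F$ to $G$. We replace $S$ by $\bra\Omega_{F\bar F}(US\otimes\one_{\bar F})$.
\item[(b)] Alice applies the isometry $U_0$ or $U_1$, according to her message. We replace $\chi$ by $(U_0\otimes\overline{U_1})\chi$ and $S$ by $SU_1^{\mathsf T}$. Now $O$ has a factor $A$ and $G$ has a new factor $\bar A$.
\item[(c)] The channel is used. We apply $Z$ to these factors $A\bar A$ of $\chi$, and assign $E$ to $O$ and $B\bar A$ to $G$. We replace $S$ by $\one_B\otimes S$.
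\end{itemize}
Two properties hold after every step, by induction.

First, if $Z=V\in\cS$, then $(\one\otimes S)\chi$ is the vector obtained under message $0$ with $V$ in place of $V_0$. In (b) this uses $U_1^{\mathsf T}\overline{U_1}=\one$.

Second, let $\mathbf J_\cM$ be the product of the operators $J_\cM$ on the past pairs $B\bar A$. Then $S\mathbf J_\cM^{1/2}$ is the matrix of the purified state under message $1$ when $\cN$ is replaced by $\cM$. In (c) this is the computation behind~\eqref{eqn:link}. In particular, Bob's state in that case is $S\mathbf J_\cM S^*$.

\emph{Step 2: inserting projectors.} Run $m$ copies of this construction in parallel, all with the same $Z$, and fix $\delta>0$. At any moment, let $\varrho$ be the state of $O$ in one copy of the actual protocol under message $0$. Let $\Pi[\varrho]$ be the spectral projector of $\varrho^{\otimes m}$ for the interval $[e^{-m(H(\varrho)+\delta)},e^{-m(H(\varrho)-\delta)}]$. We apply $\Pi[\varrho]$ to $\chi$ just before and just after each step (a), and at the very end.

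Just before step (c) of round $t$ we also apply, on $A^m$, the projector $\Pi_t$ onto the nonnegative eigenspace of $e^{m\delta}\psi_t^{\otimes m}-\omega$. Here $\omega$ is the operator of Lemma~\ref{lem:sym} on $A^m$. It commutes with $\psi_t^{\otimes m}$, and $\Tr\psi_t^{\otimes m}(\one-\Pi_t)\le e^{-m\delta}\Tr\omega\to0$.

From now on $\chi(Z)$, $S$ and $\mathbf J_\cM$ refer to the $m$ copies. Let $\Psi$ be the actual final vector under message $0$. By (F3), choose tests with $\Tr\Gamma\rho_0^{\otimes m}\to1$ and $\Tr\Gamma\rho_1^{\otimes m}\le e^{-Nb}$, where $N=mn$. Define
\begin{align}
P(Z)=\bra\Psi(\one\otimes\Gamma S)\ket{\chi(Z)} .
\end{align}
This is a homogeneous polynomial of degree $N$. There are $3n+1$ projectors, and each has weight tending to one on the actual state. By the triangle inequality, $P(V_0)\to1$ as $m\to\infty$.

\emph{Step 3: the bound on $\cS$.} Let $Z=V\in\cS$. At every moment the vector $\xi=(\one\otimes S)\chi$ is invariant under permutations of the $m$ copies. Lemma~\ref{lem:sym}(i) gives $\Pi_t\xi_{A^m}\Pi_t\le\|\xi\|^2e^{m\delta}\psi_t^{\otimes m}$. So round $t$ multiplies $\|\xi\|^2$ by at most $e^{m\delta}\|V\|_{\psi_t}^{2m}$. By the AM--GM inequality,
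\begin{align}\label{eqn:convP1}
|P(V)|^2\le e^{N\delta}\prod_t\|V\|_{\psi_t}^{2m}\le e^{N\delta}\|V\|_\psi^{2N}.
\end{align}

\emph{Step 4: the bounds on $\cZ$.} Fix a channel $\cM$ with $J_\cM>0$ and follow $\nu=\|\mathbf J_\cM^{-1/2}\chi\|^2$. No step acts on a past pair $B\bar A$. So step (b) preserves $\nu$, the projectors do not increase it, and step (c) multiplies it by at most $\|Z\|_\cM^{2m}$.

For step (a), let $\varrho$ and $\varrho'$ be the states of $O$ before and after, so that $\Tr_F\varrho'=\varrho$. For every vector $\xi=\Pi[\varrho]\xi$,
\[
\big\|\Pi[\varrho'](\xi\otimes\ket\Omega^{\otimes m})\big\|^2=\bra\xi\Tr_{F^m}\Pi[\varrho']\ket\xi\le e^{m(H(\varrho')+\delta)}\bra\xi\varrho^{\otimes m}\ket\xi\le e^{m(H(\varrho')-H(\varrho)+2\delta)}\|\xi\|^2 .
\]
Thus step (a), with its two projectors, multiplies $\nu$ by at most $e^{m(H(\varrho')-H(\varrho)+2\delta)}$.

Now let $\varrho$ be the final state of $O$. The squared Schmidt coefficients of $\Pi[\varrho]\Psi$ are at most $e^{-m(H(\varrho)-\delta)}$. With $\beta_\cM=\Tr\Gamma S\mathbf J_\cM S^*$, the Cauchy--Schwarz inequality gives
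\[
|P(Z)|^2\le\nu\,\big\|(\Pi[\varrho]\otimes\mathbf J_\cM^{1/2}S^*\Gamma)\Psi\big\|^2\le\nu\,e^{-m(H(\varrho)-\delta)}\beta_\cM .
\]
The entropy of $O$ starts at zero and changes only in steps (a) and (c). So the sum of its increments in the steps (a), minus its final value, equals the sum of its decrements in the steps (c). Write $O=AO'$ before step (c) of round $t$. By strong subadditivity, the decrement is
\[
H(AO')-H(EO')=H(B|EO')\le H(B|E)=h(\psi_t).
\]
Since $h$ is concave, we conclude that
\begin{align}\label{eqn:convP2}
|P(Z)|^2\le e^{N(h(\psi)+3\delta)}\,\beta_\cM\,\|Z\|_\cM^{2N}.
\end{align}
By Step 1, $\beta_\cN\le e^{-Nb}$, and $\beta_\cM\le1$ for every channel $\cM$. So~\eqref{eqn:convP1} and~\eqref{eqn:convP2} show that $e^{-2\delta N}P$ satisfies (P1)--(P3) in degree $N$. Hence $p_N(\psi,b)\ge e^{-2\delta N}(1-o(1))$. Let $m\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Conclusion and Discussion}
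We have determined the variable-length reliability function of every finite-dimensional quantum channel with noiseless quantum feedback, at all rates strictly between zero and capacity. When it is finite, it is governed by the single-letter constant $\Delta$, which linear programming approximates to any precision. The three seminorms in its definition have separate tasks. The seminorm $\|\cdot\|_\psi$ makes Bob accept a true confirmation, and $\|\cdot\|_\cN$ makes him reject a false one. The norm $\|\cdot\|_\star$ lets the test be repeated without paying again for the head start that it needs.

Several questions remain. We do not know whether the envelopes can in general be replaced by a convex program of fixed size, or whether $\Delta$ can be approximated in time polynomial in the dimensions. We have treated only the expectation constraint. The probabilistic constraint $\PP(T>n)<\eps$ of~\cite{LHT}, with $\eps$ fixed, calls for a strong converse to Theorem~\ref{thm:two}. Finally, both directions of our proof use entanglement freely. For classical feedback without shared entanglement, Theorem~\ref{thm:main} therefore gives only an upper bound.

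\end{document}
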